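\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Hk}{\mathcal{H}_{\kappa}}
\newcommand{\Ha}{\mathcal{H}_{a}}

\title{An Elementary Proof of the Power Law Bound for the Nystr\"om Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Jin, Yang, Mahdavi, Li and Zhou: if an $N\times N$ kernel matrix has incoherent eigenvectors and eigenvalues obeying a $p$-power law, then the Nystr\"om method with $m$ uniformly sampled columns has spectral error $\widetilde O(N/m^{p-1})$ with high probability. The proof consists of one Gram--Schmidt step, one application of the Cauchy--Schwarz inequality, and Markov's inequality. It uses neither compressive sensing nor matrix concentration, places no lower bound on $m$, and controls the trace norm as well. A second, independent argument of the same elementary kind recovers the optimal spectral rate $\widetilde O(N/m^{p})$ and the eigengap bound of the same authors.
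\end{abstract}

\section{Introduction}

The Nystr\"om method replaces a large kernel matrix by a low rank matrix built from a few of its columns \citep{WS01,DM05}. Let $K\in\mathbb R^{N\times N}$ be the kernel matrix, $\lambda_1\ge\dots\ge\lambda_N$ its eigenvalues, $\mu$ the coherence of its eigenvectors, and $\Kt$ the approximation obtained from $m$ uniformly sampled columns. The main theorem of \citet[Section 3.2]{Jin11} assumes $\lambda_j\le cNj^{-p}$ with $p>1$, and that $m$ exceeds a constant multiple of $\mu^2\ln^2N$. It asserts that, with probability at least $1-2N^{-3}$,
\begin{equation}\label{eqn:jin}
\|K-\Kt\|_2\le\widetilde O\left(\frac{N}{m^{p-1}}\right).
\end{equation}
For fixed $c$ and $p$, the factor that their proof absorbs into $\widetilde O$ is of order $(\mu^2\ln N)^{p-1}$.

The proofs of such bounds known to us all rest on a concentration theorem for random matrices. \citet{Jin11} import two results of \citet{CR07} on random submatrices of orthogonal matrices. \citet{Git11} and \citet{GM16} combine a deterministic bound for column selection with the matrix Chernoff inequality. The shortest route we know goes through ridge leverage scores; see \citet{Bach13}, \citet{AM15}, \citet[Lemma 6]{RCR15} and \citet{MM17}. There one normalizes the features, shows by a matrix Bernstein or Chernoff inequality that their sample covariance is not much smaller than its mean, and converts this into a bound on the projection error. This route also improves the exponent in (\ref{eqn:jin}) from $p-1$ to $p$. Its probabilistic work is done by the quoted inequality, whose standard proofs need the matrix Laplace transform together with Lieb's concavity theorem or the Golden--Thompson inequality \citep{Tro15}. Sampling without replacement takes a further comparison argument.

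We show that the sample covariance need not be estimated at all. We add the columns one at a time and follow a single number, the trace of the error. The Cauchy--Schwarz inequality shows that a column which is still badly approximated would remove much of the trace if it were added. Hence, while the trace is above the target, a random column removes a fixed fraction of it on average, and (\ref{eqn:jin}) follows from Markov's inequality. Sections~\ref{sec:notation} and~\ref{sec:cs} contain the whole proof, which relies on no cited result. Section~\ref{sec:cutoff} shows that the exponent $p$, too, can be had without matrix concentration. The rates are known, and our contribution is the proofs.

Following the residual step by step is the usual way to analyze \emph{adaptive} sampling, in which the distribution of the next column depends on the current residual \citep{DRVW06,CETW22}. The new ingredient here is Lemma~\ref{lem:step}, which makes this approach work for uniform sampling. The form of Cauchy--Schwarz used in it is the familiar variational description of a leverage score, and the passage from expected decrease to a tail bound is a standard multiplicative drift argument \citep{DG13}. Section~\ref{sec:cutoff} adapts to uniform sampling a trace inequality for randomly pivoted Cholesky due to \citet{Epp26}, which \citet[Lemmas 3.3 and 3.4]{Fang26} apply to a convex spectral cutoff.

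\section{Notations and Background}\label{sec:notation}

Let $K=[\kappa(\vx_i,\vx_j)]_{N\times N}$ be positive semidefinite, with $N\ge2$. Write $K=V\mathrm{diag}(\lambda_1,\dots,\lambda_N)V^\top$ with $V$ orthogonal, and let $\mu=\sqrt N\max_{i,j}|V_{i,j}|\ge1$. We say that the eigenvalues follow a $p$-power law if $\lambda_j\le cNj^{-p}$ for all $j$, where $c>0$ and $p>1$. In that case we put $q=p/(p-1)$.

\paragraph{Sampling.}
Let $1\le m\le N$. The indices $i_1,\dots,i_m$ are drawn uniformly from $[N]=\{1,\dots,N\}$, either with or without replacement. We set $S_t=\{i_1,\dots,i_t\}$ and write $\E_t$ for expectation given the first $t$ draws. If the numbers $\Delta_i\ge0$ are determined by those draws and vanish for $i\in S_t$, then
\begin{equation}\label{eqn:sampling}
\E_t[\Delta_{i_{t+1}}]\ge\frac1N\sum_{i=1}^N\Delta_i,
\end{equation}
because the left side is the same sum divided by $N$ or by $N-t$.

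\paragraph{The error as a projection.}
The Nystr\"om approximation is $\Kt=K_b\Kh^\dagger K_b^\top$, where $K_b$ consists of the sampled columns of $K$ and $\Kh$ of the sampled rows of $K_b$. Let $\va_1,\dots,\va_N$ be the columns of $K^{1/2}$, and let $Q_S$ be the orthogonal projection onto $\{\va_i:i\in S\}^\perp$. With $A=(\va_{i_1},\dots,\va_{i_m})$ we have $K_b=K^{1/2}A$, $\Kh=A^\top A$ and $A(A^\top A)^\dagger A^\top=I-Q_{S_m}$. This gives the well-known identity
\begin{equation}\label{eqn:proj}
K-\Kt=K^{1/2}Q_{S_m}K^{1/2}\succeq0.
\end{equation}

\paragraph{Leverage scores.}
For $\lambda>0$, the ridge leverage scores are
\[
\ell_i=\va_i^\top(K+\lambda I)^{-1}\va_i=\sum_{j=1}^NV_{i,j}^2\,\frac{\lambda_j}{\lambda_j+\lambda}.
\]
Under the power law, take $\lambda=cNr^{-p}$ for a real $r>0$. Then
\[
\sum_{j=1}^N\frac{\lambda_j}{\lambda_j+\lambda}\le\sum_{j=1}^N\min\{1,(r/j)^p\}\le\int_0^\infty\min\{1,(r/x)^p\}\,dx=qr,
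\]
and therefore
\begin{equation}\label{eqn:lev}
\sum_{i=1}^N\ell_i\le qr,\qquad\max_i\ell_i\le\frac{\mu^2qr}{N}.
\end{equation}

\section{Approximation Error Bounds}

We measure the progress of the sampling in two ways. The trace of the error gives (\ref{eqn:jin}). A truncated trace, which ignores small eigenvalues, gives the sharper spectral bounds.

\subsection{Bound using the Cauchy--Schwarz Inequality}\label{sec:cs}

\begin{theorem}\label{thm:main}
Suppose the eigenvalues follow a $p$-power law. Then, with probability at least $1-N^{-3}$,
\[
\|K-\Kt\|_2\le\tr(K-\Kt)\le2qcN\left(\frac{2q(p+2)\mu^2\ln N}{m}\right)^{p-1}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains (\ref{eqn:jin}), with the same powers of $\mu$ and $\ln N$ as in the original proof. It holds in a stronger norm and without the condition on $m$.
\end{remark}

For $S\subseteq[N]$, define
\[
F(S)=\tr(Q_SK)=\sum_{i=1}^N\|Q_S\va_i\|^2,\qquad\Delta_i(S)=F(S)-F(S\cup\{i\}).
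\]
By (\ref{eqn:proj}), $\|K-\Kt\|_2\le\tr(K-\Kt)=F(S_m)$. The next lemma compares the current error on column $i$ with the gain from adding that column.

\begin{lemma}\label{lem:step}
For all $S$, $i$ and $\lambda>0$, we have $\Delta_i(S)\ge0$ and
\[
\|Q_S\va_i\|^2\le\ell_i\,\bigl(\Delta_i(S)+\lambda\bigr).
\]
\end{lemma}

\begin{proof}
If $Q_S\va_i=0$, then $\Delta_i(S)=0$ and the claim is clear. Otherwise let $\vw=Q_S\va_i/\|Q_S\va_i\|$. By Gram--Schmidt, $Q_{S\cup\{i\}}=Q_S-\vw\vw^\top$, so $\Delta_i(S)=\vw^\top K\vw\ge0$. By Cauchy--Schwarz,
\[
\|Q_S\va_i\|^2=(\va_i^\top\vw)^2\le\va_i^\top(K+\lambda I)^{-1}\va_i\cdot\vw^\top(K+\lambda I)\vw=\ell_i\,\bigl(\Delta_i(S)+\lambda\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
r=\frac{m}{2q(p+2)\mu^2\ln N}\le N,\qquad\lambda=cNr^{-p},\qquad\tau=2qr\lambda,
\]
so that $\tau=2qcNr^{1-p}$ is the bound to be proved. Summing Lemma~\ref{lem:step} over $i$ and using (\ref{eqn:lev}), we get
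\[
F(S)\le\frac{\mu^2qr}{N}\sum_{i=1}^N\Delta_i(S)+\frac\tau2.
\]
Hence, whenever $F(S)>\tau$,
\begin{equation}\label{eqn:drift}
\frac1N\sum_{i=1}^N\Delta_i(S)\ge\eta F(S),\qquad\text{where }\ \eta=\frac1{2\mu^2qr}=\frac{(p+2)\ln N}{m}.
\end{equation}

Let $Y_t=F(S_t)$ if $F(S_t)>\tau$, and $Y_t=0$ otherwise. If $Y_t=0$, then $Y_{t+1}=0$, since $F$ never increases. If $Y_t>0$, then $Y_{t+1}\le Y_t-\Delta_{i_{t+1}}(S_t)$, so (\ref{eqn:sampling}) and (\ref{eqn:drift}) give $\E_t[Y_{t+1}]\le(1-\eta)Y_t$. In both cases $\E_t[Y_{t+1}]\le e^{-\eta}Y_t$. Also $Y_0\le\tr K\le cN\sum_{j\ge1}j^{-p}\le qcN$. Markov's inequality now yields
\[
\Pr\bigl(F(S_m)>\tau\bigr)\le\frac{\E[Y_m]}{\tau}\le e^{-\eta m}\,\frac{qcN}{\tau}=\frac{r^{p-1}}{2N^{p+2}}\le N^{-3}.\qedhere
\]
\end{proof}

\subsection{Bound using a Spectral Cutoff}\label{sec:cutoff}

The proof of (\ref{eqn:jin}) is complete. In this subsection we obtain the exponent $p$, and the eigengap bound of \citet[Section 3.1]{Jin11}, from the following estimate.

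\begin{theorem}\label{thm:cutoff}
Let $\lambda,u,D>0$, and suppose $\ell_i\le D/N$ for all $i$. If $K$ has $k$ eigenvalues larger than $\lambda$, then
\[
\Pr\left(\|K-\Kt\|_2>\lambda+u\right)\le k\left(1+\frac{2\lambda}{u}\right)e^{-m/(2D)}.
\]
\end{theorem}

\begin{proof}
Put $\vb_i=(K+\lambda I)^{-1/2}\va_i$, so that $\|\vb_i\|^2=\ell_i\le D/N$, and put
\[
L=\sum_{i=1}^N\vb_i\vb_i^\top=K(K+\lambda I)^{-1}.
\]
Let $P_S$ be the orthogonal projection onto $W_S=\{\vb_i:i\in S\}^\perp$. Let $B_S$ be the matrix obtained from $P_SLP_S-\frac12I$ by replacing its negative eigenvalues with zero, and let $\Phi(S)=\tr B_S$. The range of $B_S$ is spanned by the eigenvectors of $P_SLP_S$ with eigenvalue above $\frac12$, and so lies in $W_S$. Note that $\Phi(\emptyset)\le k/2$.

Fix $S$ and $i$, and let $\Pi$ be the orthogonal projection onto the range of $B_{S\cup\{i\}}$. This range lies in $W_S$ and is orthogonal to $\vb_i$. Thus $P_S\Pi=\Pi$ and $\Pi\preceq I-\frac ND\vb_i\vb_i^\top$, which gives
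\[
\Phi(S\cup\{i\})=\tr\bigl(\Pi(L-\tfrac12I)\bigr)=\tr\bigl(\Pi(P_SLP_S-\tfrac12I)\bigr)\le\tr(\Pi B_S)\le\Phi(S)-\frac ND\,\vb_i^\top B_S\vb_i.
\]
Moreover, $\sum_i\vb_i^\top B_S\vb_i=\tr(B_SP_SLP_S)\ge\frac12\Phi(S)$. So the decrements of $\Phi$ are nonnegative, and their average over $i$ is at least $\Phi(S)/(2D)$. Applying (\ref{eqn:sampling}) at each step, we obtain
\[
\E[\Phi(S_m)]\le\frac k2\,e^{-m/(2D)}.
\]

Suppose now that $\sigma=\|K-\Kt\|_2>\lambda+u$. By (\ref{eqn:proj}), $\sigma=\|Q_{S_m}KQ_{S_m}\|_2$, so there is a unit vector $\vz$, orthogonal to the sampled $\va_i$, with $\vz^\top K\vz=\sigma$. Then $\vw=(K+\lambda I)^{1/2}\vz$ belongs to $W_{S_m}$, and
\[
\Phi(S_m)\ge\frac{\vw^\top L\vw}{\|\vw\|^2}-\frac12=\frac{\sigma}{\sigma+\lambda}-\frac12>\frac{u}{2(2\lambda+u)}.
\]
Markov's inequality finishes the proof.
\end{proof}

The next corollary is a matter of choosing $\lambda$ and $u$, which we do in the appendix.

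\begin{corollary}\label{cor:rates}
(i) If the eigenvalues follow a $p$-power law, then with probability at least $1-2N^{-3}$,
\[
\|K-\Kt\|_2\le3cN\left(\frac{8q\mu^2\ln N}{m}\right)^{p}.
\]
(ii) Suppose instead that $K_{i,i}\le1$ for all $i$. Let $\delta\in(0,1)$ and put $\lambda_{N+1}=0$. With probability at least $1-\delta$, for every $r\in[N]$ with $\lambda_r>0$,
\[
\|K-\Kt\|_2\le\lambda_{r+1}+\frac{4N}{m}\ln\frac{3r}{\delta}\le\lambda_{r+1}+\frac{16[\ln(2/\delta)]^2N^2}{m\lambda_r}.
\]
\end{corollary}

\begin{remark}
The last expression in (ii) is the eigengap bound of \citet{Jin11}. The exponent in (i) cannot be improved. Indeed, $\Kt$ has rank at most $m$, so for $m<N$ the error is at least $\lambda_{m+1}$, and this may equal $cN(m+1)^{-p}$ whatever the eigenvectors are.
\end{remark}

\section{Application to Kernel Classification}

\citet{Jin11} use (\ref{eqn:jin}) to limit the number of support vectors of a kernel classifier. Let $\Hk$ be the reproducing kernel Hilbert space of $\kappa$, and let $\Ha$ be the span of $\kappa(\vx_i,\cdot)$, $i\in S_m$. For labels $y_i\in\{-1,+1\}$, a $C$-Lipschitz loss $\phi$ and $\nu>0$, they minimize
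\[
\mathcal L(f)=\frac\nu2\|f\|_{\Hk}^2+\frac1N\sum_{i=1}^N\phi\bigl(y_if(\vx_i)\bigr)
\]
over $\Ha$ in place of $\Hk$. The approximation error enters their analysis through the following inequality, for which the appendix gives a direct proof.

\begin{proposition}\label{prop:class}
$\displaystyle\inf_{\Ha}\mathcal L\le\inf_{\Hk}\mathcal L+\frac{C^2}{2\nu N}\|K-\Kt\|_2$.
\end{proposition}

Assume a $p$-power law and $\mu=O(1)$, and take $\nu=N^{-p/(p+1)}$. By Theorem~\ref{thm:main}, $\widetilde O(N^{2p/(p^2-1)})$ support vectors make the last term at most $\nu$ with high probability. Up to logarithms, this is the count found by \citet{Jin11}. Corollary~\ref{cor:rates}(i) lowers it to $\widetilde O(N^{2/(p+1)})$. These statements concern the training objective. Passing to the expected loss is a separate statistical step, which we do not revisit.

\section{Conclusion}

The power law bound for the Nystr\"om method follows from one inequality between the error on a column and the gain from sampling it. That inequality makes the trace of the error shrink geometrically in expectation until it reaches $\widetilde O(N/m^{p-1})$. Truncating the trace gives the optimal spectral exponent and the eigengap bound. Both arguments cover sampling with and without replacement, and Markov's inequality is the only tail bound they use.

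\begin{thebibliography}{99}

\bibitem[Bach(2013)]{Bach13}
F.~Bach. Sharp analysis of low-rank kernel matrix approximations. In \emph{COLT}, 2013. arXiv:1208.2015.

\bibitem[Cand\`es and Romberg(2007)]{CR07}
E.~Cand\`es and J.~Romberg. Sparsity and incoherence in compressive sampling. \emph{Inverse Problems}, 23, 2007.

\bibitem[Chen et~al.(2022)]{CETW22}
Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

\bibitem[Deshpande et~al.(2006)]{DRVW06}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem[Doerr and Goldberg(2013)]{DG13}
B.~Doerr and L.~A. Goldberg. Adaptive drift analysis. \emph{Algorithmica}, 65, 2013.

\bibitem[Drineas and Mahoney(2005)]{DM05}
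P.~Drineas and M.~W. Mahoney. On the Nystr\"om method for approximating a Gram matrix for improved kernel-based learning. \emph{JMLR}, 6:2153--2175, 2005.

\bibitem[El~Alaoui and Mahoney(2015)]{AM15}
A.~El~Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In \emph{NIPS}, 2015. arXiv:1411.0306.

\bibitem[Epperly(2026)]{Epp26}
E.~N.~W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

\bibitem[Fang et~al.(2026)]{Fang26}
Q.~Fang, J.~Mou, L.~Shi, M.~Xu, and R.~Zhang. Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.

\bibitem[Gittens(2011)]{Git11}
A.~Gittens. The spectral norm error of the na\"ive Nystr\"om extension. arXiv:1110.5305, 2011.

\bibitem[Gittens and Mahoney(2016)]{GM16}
A.~Gittens and M.~W. Mahoney. Revisiting the Nystr\"om method for improved large-scale machine learning. \emph{JMLR}, 17, 2016.

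\bibitem[Jin et~al.(2011)]{Jin11}
R.~Jin, T.~Yang, M.~Mahdavi, Y.-F. Li, and Z.-H. Zhou. Improved bounds for the Nystr\"om method with application to kernel classification. arXiv:1111.2262, 2011.

\bibitem[Musco and Musco(2017)]{MM17}
C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017. arXiv:1605.07583.

\bibitem[Rudi et~al.(2015)]{RCR15}
A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{NIPS}, 2015. arXiv:1507.04717.

\bibitem[Tropp(2015)]{Tro15}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem[Williams and Seeger(2001)]{WS01}
C.~Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{NIPS 13}, 2001.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Corollary~\ref{cor:rates}}

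(i) Let $r=m/(8q\mu^2\ln N)$, $\lambda=cNr^{-p}$ and $u=2\lambda$. By (\ref{eqn:lev}) we may take $D=m/(8\ln N)$. Since $k\le N$, Theorem~\ref{thm:cutoff} shows that the error exceeds $3\lambda$ with probability at most $2N\cdot N^{-4}$.

(ii) The bounds are deterministic, so it suffices to prove the first inequality for the $r$ that minimizes its right side. Let
\[
\beta=\ln(3r/\delta)>1,\qquad u=2N\beta/m,\qquad\lambda=\lambda_{r+1}+u,\qquad x=\lambda/u\ge1.
\]
Then $k\le r$. Since $\ell_i\le\|\va_i\|^2/\lambda=K_{i,i}/\lambda$, we may take $D=N/\lambda$. By Theorem~\ref{thm:cutoff}, the error exceeds $\lambda_{r+1}+2u$ with probability at most
\[
r(1+2x)e^{-\beta x}\le3r\,xe^{-\beta x}\le3re^{-\beta}=\delta,
\]
because $xe^{-\beta x}$ decreases on $[1,\infty)$. The second inequality follows from $r\lambda_r\le\tr K\le N$ and
\[
\ln(3r/\delta)\le r\ln(3/\delta)\le2r\ln(2/\delta)\le4r[\ln(2/\delta)]^2.
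\]

\subsection*{Proof of Proposition~\ref{prop:class}}

Write $f\in\Hk$ as $g+h$ with $g\in\Ha$ and $h\perp\Ha$, and let $\sigma=\|K-\Kt\|_2$. The functions $\kappa(\vx_i,\cdot)$ have the same inner products as the vectors $\va_i$. By (\ref{eqn:proj}), their components orthogonal to $\Ha$ therefore have Gram matrix $K-\Kt$. Since $h(\vx_i)$ is the inner product of $h$ with the $i$th of these components, $\sum_ih(\vx_i)^2\le\sigma\|h\|_{\Hk}^2$. Hence
\[
\mathcal L(g)-\mathcal L(f)\le\frac CN\sum_{i=1}^N|h(\vx_i)|-\frac\nu2\|h\|_{\Hk}^2\le C\sqrt{\frac\sigma N}\,\|h\|_{\Hk}-\frac\nu2\|h\|_{\Hk}^2\le\frac{C^2\sigma}{2\nu N}.
\]
Taking the infimum over $f$ proves the claim.

\end{document}
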